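\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\begin{document}

\title{A Short Proof of The Relationship Between An ELM Network and Its Subnetworks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A large neural network can be viewed as a collection of smaller ones, and it is useful to know how much of its training they can do separately. For the Extreme Learning Machine (ELM), Tu et al.\ showed that the optimal output weight of a network is an explicit linear transformation of the optimal output weights of its subnetworks. Their proof treats two cases and relies on four quoted matrix results. In this paper we prove the same theorem, with all of its closed forms, from three short consequences of the normal equation. The proof has no cases and quotes no matrix inversion formula or Schur complement lemma. We also read off the hierarchical and incremental training rules and check the formulas on an exact example.
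\end{abstract}

\section{Introduction}
Large datasets call for large models, and a natural way to train a large model is to train its parts and merge the results. The difficulty is to merge them without losing optimality.

The Extreme Learning Machine (ELM) \cite{huang2006,huang2012} is a convenient model for this question. Its hidden layer is drawn at random and then frozen, so that training is a ridge regression for the output weight. Tu et al.\ \cite{tu2016} proved that the optimal output weight of a whole ELM network can be recovered exactly from those of two subnetworks. The stacked weights are either multiplied by a matrix $Z$ or reduced by a correction $\Delta W$, and both are given in closed form. Their proof splits according to whether samples or neurons are more numerous. It quotes two partitioned inverse formulas, the Schur complement criterion for positive definiteness and the Woodbury formula. We know of no other proof of the full statement.

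Closely related calculations appear in several fields. Van de Wiel et al.\ \cite{wiel2020} treat a ridge regression with two blocks of features, also by partitioned inversion and the Woodbury formula. Zhu \cite{zhu2019} updates a ridge solution for added neurons by inverse Cholesky factors and by an extension of Greville's method. Buja et al.\ \cite{buja1989} express the fit of an additive model with two terms through its two individual smoothers. The closest work to ours is that of Yang et al.\ \cite{yang2012} in genetics, who recover joint least squares coefficients from single-variable ones because the normal equations share their right-hand side. For blocks of one column and no regularization, this already shows that $Z$ exists. It does not supply the closed forms, which take up nearly all of the proof in \cite{tu2016}.

In this paper, we show that the closed forms cost little more than existence. Our first step is the observation used in \cite{yang2012}, applied to regularized blocks. Our second step is a difference of squares, the device behind cyclic reduction \cite{hageman1964}. Here its extra factor is the normal matrix of the same network with one subnetwork negated, so a single product both yields $Z$ and proves that the required inverses exist. Our third step gets $\Delta W$ from the dual variable of ridge regression \cite{saunders1998}, by carrying out on the solution itself the elimination that underlies the Woodbury formula \cite{hager1989}. Each of these devices is classical. Our contribution is the short proof that they give together.

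Section II fixes the notation, and Section III states and proves the theorem. Section IV derives the two training rules, Section V works through an example, and Section VI concludes.

\section{A Brief Review of ELM Training}
Consider $n$ samples $x_1,\dots,x_n$ whose targets form the rows of $Y\in\mathbb{R}^{n\times c}$. A network with $m$ fixed hidden neurons $h_1,\dots,h_m$ has the hidden layer matrix $H=(h_j(x_i))\in\mathbb{R}^{n\times m}$. In what follows $H$ may be any real matrix. For a regularization parameter $\lambda>0$, the \emph{optimal output weight} $W\in\mathbb{R}^{m\times c}$ is the minimizer of\footnote{The solution formulas of \cite{tu2016} correspond to $\lambda=1/\alpha$.}
$$
\|HW-Y\|_F^2+\lambda\|W\|_F^2 .
$$
This quadratic is strictly convex, so $W$ is the unique zero of its gradient. That is, $W$ solves the normal equation
\begin{equation}\label{normal}
(\lambda I+H^TH)W=H^TY .
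\end{equation}
Put $\beta=(Y-HW)/\lambda$. Then (\ref{normal}) says that $W=H^T\beta$, and since $Y=\lambda\beta+HW$ we have
\begin{equation}\label{dual}
W=H^T\beta,\qquad Y=(\lambda I+HH^T)\beta .
\end{equation}
Both (\ref{normal}) and (\ref{dual}) hold for all $n$ and $m$.

We use one elementary fact about inverses. A positive multiple of $I$ plus a positive semidefinite matrix is positive definite, and so has a positive definite inverse.

\section{Relationship Between The Whole Network and Its Subnetworks}
Divide the hidden layer into two subnetworks of arbitrary sizes, so that $H=[\,H_1\ \ H_2\,]$. Train each one alone with the same $Y$ and $\lambda$, and call the optimal output weights $W_1$ and $W_2$. As in \cite{tu2016}, write
\begin{gather*}
A=\lambda I+H_1^TH_1,\quad B=H_1^TH_2,\quad C=\lambda I+H_2^TH_2,\\
S_C=A-BC^{-1}B^T,\qquad S_A=C-B^TA^{-1}B .
\end{gather*}
For $(i,j)=(1,2)$ and $(2,1)$, also write
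$$
K_i=\lambda I+H_iH_i^T,\qquad M_i=I+H_j^TK_i^{-1}H_j .
$$
The matrices $A$, $C$, $K_i$ and $M_i$ are invertible by the fact above.

The content of Theorem 1 of \cite{tu2016} is that $Z$ does not depend on $Y$ and that $Z$ and $\Delta W$ are explicit. We therefore include in the statement the closed forms that are derived there during the proof.\footnote{Our $K_1$ and $K_2$ play the roles of $A$ and $C$ in the second case of \cite{tu2016}. The leading factor of $\Delta W_i$ is printed there as $H_i$, where the dimensions require $H_i^T$.}

\vspace{1em}
\noindent\textbf{Theorem 1} (Tu et al.\ \cite{tu2016}): {\itshape The matrices $S_C$ and $S_A$ are invertible, and for every $Y$ the optimal output weight of the whole network is
\begin{equation}\label{main}
W=Z\begin{bmatrix}W_1\\W_2\end{bmatrix}
 =\begin{bmatrix}W_1\\W_2\end{bmatrix}-\Delta W .
\end{equation}
Here, with $E=S_C^{-1}A$ and $D=I+C^{-1}B^TS_C^{-1}B$,
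\begin{align}
Z&=\begin{bmatrix}S_C^{-1}&O\\O&S_A^{-1}\end{bmatrix}
   \begin{bmatrix}A&-B\\-B^T&C\end{bmatrix}\label{Z1}\\
 &=\begin{bmatrix}E&-S_C^{-1}B\\-C^{-1}B^TE&D\end{bmatrix},\label{Z2}
\end{align}
and the two blocks of $\Delta W$ are
\begin{equation}\label{DW}
\Delta W_i=H_i^TK_i^{-1}H_j\,M_i^{-1}H_j^TK_i^{-1}Y .
\end{equation}}

\noindent\emph{Proof.} Let
$$
V=\begin{bmatrix}W_1\\W_2\end{bmatrix},\quad
\Lambda=\begin{bmatrix}A&O\\O&C\end{bmatrix},\quad
N=\begin{bmatrix}O&B\\B^T&O\end{bmatrix}.
$$
Both matrices $\Lambda\pm N=\lambda I+[\,H_1\ \ {\pm H_2}\,]^T[\,H_1\ \ {\pm H_2}\,]$ are positive definite, hence invertible.

\emph{Existence of $Z$.} Equation (\ref{normal}), for the whole network and for the two subnetworks, gives
\begin{equation}\label{key}
(\Lambda+N)W=H^TY=\Lambda V .
\end{equation}
So $W=ZV$ with $Z=(\Lambda+N)^{-1}\Lambda$.

\emph{Form of $Z$.} The cross terms cancel in the product
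\begin{equation}\label{squares}
\begin{aligned}
(\Lambda-N)\Lambda^{-1}(\Lambda+N)&=\Lambda-N\Lambda^{-1}N\\
&=\operatorname{diag}(S_C,S_A).
\end{aligned}
\end{equation}
The three factors on the left are invertible, so $S_C$ and $S_A$ are invertible. The left side equals $(\Lambda-N)Z^{-1}$, which proves (\ref{Z1}). In particular the upper block row of $Z$ is $[\,E\ \ {-S_C^{-1}B}\,]$. By the lower block row of $(\Lambda+N)Z=\Lambda$, the lower block row of $Z$ is then $[\,O\ \ I\,]-C^{-1}B^T[\,E\ \ {-S_C^{-1}B}\,]$. This is (\ref{Z2}).

\emph{Form of $\Delta W$.} By (\ref{dual}), the blocks of $W$ are $U_i=H_i^T\beta$, and $Y=K_i\beta+H_jU_j$. Thus
\begin{equation}\label{split}
K_i^{-1}Y=\beta+K_i^{-1}H_jU_j .
\end{equation}
Equation (\ref{dual}) for subnetwork $i$ alone gives $W_i=H_i^TK_i^{-1}Y$. Multiplying (\ref{split}) on the left by $H_i^T$ and by $H_j^T$ therefore yields
$$
W_i=U_i+H_i^TK_i^{-1}H_jU_j,\qquad H_j^TK_i^{-1}Y=M_iU_j .
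$$
Substituting $U_j$ from the second equation into the first shows that $W_i-U_i$ is the matrix (\ref{DW}). \hfill$\square$
\vspace{1em}

Since both expressions in (\ref{main}) hold for all sizes and ranks, they are interchangeable, and $\Delta W=(I-Z)V$. Equation (\ref{key}) also tells us exactly when plain concatenation is optimal. We have $W=V$ if and only if $NV=O$, and $Z=I$ if and only if $H_1^TH_2=O$.

\section{Applications of The Proof}
The rules behind the two training algorithms of \cite{tu2016} can be read directly from the identities above.

\subsection{Hierarchical Network Training}
Equation (\ref{key}) does not depend on there being only two subnetworks. Suppose that the hidden layer is divided repeatedly, with level $0$ the whole network. Let $V_t$ be the stack of the optimal output weights of the subnetworks at level $t$. Let $\Lambda_t$ be the block diagonal matrix with one block $\lambda I+H_k^TH_k$ for each subnetwork $k$ at that level. By (\ref{normal}), $\Lambda_tV_t=H^TY$ at every level. Hence
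\begin{equation}
V_{t-1}=\Lambda_{t-1}^{-1}\Lambda_tV_t,\qquad W=\Lambda_0^{-1}\Lambda_tV_t .
\end{equation}
So any number of subnetworks can be merged, level by level or all at once, with the same result. When each division is binary, every diagonal block of $\Lambda_{t-1}^{-1}\Lambda_t$ has the form (\ref{Z1}).

\subsection{Incremental Network Training}
Let subnetwork 1 be a trained network with $L$ neurons, and let subnetwork 2 consist of $l$ added neurons. The lower block row of (\ref{Z1}) and the upper block row of (\ref{key}) give the two blocks of the new output weight:
\begin{equation}
\begin{aligned}
U_2&=S_A^{-1}(CW_2-B^TW_1),\\
U_1&=W_1-A^{-1}BU_2 .
\end{aligned}
\end{equation}
If $A^{-1}$ is available from the earlier training, this update inverts only the $l\times l$ matrices $C$ (to find $W_2$) and $S_A$. Efficient implementations of updates of this kind are given in \cite{zhu2019}.

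\section{A Numerical Example}
The following example can be checked by hand. Take $\lambda=1$ and
$$
H_1=\begin{bmatrix}1\\0\end{bmatrix},\quad
H_2=\begin{bmatrix}1\\1\end{bmatrix},\quad
Y=\begin{bmatrix}2\\1\end{bmatrix}.
$$
Then $A=2$, $B=1$, $C=3$ and $H^TY=(2,3)^T$. Solving (\ref{normal}) for each of the three networks gives $W_1=W_2=1$ and $W=(3/5,4/5)^T$.

Since $S_C=5/3$ and $S_A=5/2$, both (\ref{Z1}) and (\ref{Z2}) give
$$
Z=\frac15\begin{bmatrix}6&-3\\-2&6\end{bmatrix},\qquad
ZV=\begin{bmatrix}3/5\\4/5\end{bmatrix}=W .
$$
Since $M_1=5/2$ and $M_2=5/3$, equation (\ref{DW}) gives
$$
\Delta W_1=\tfrac12\cdot\tfrac25\cdot2=\tfrac25,\qquad
\Delta W_2=\tfrac13\cdot\tfrac35\cdot1=\tfrac15 ,
$$
so that $V-\Delta W=W$ as well.

\section{Conclusions}
We have given a short, self-contained proof of the theorem of Tu et al., including its closed forms. The matrix $Z$ exists because a network and its subnetworks share the right-hand side $H^TY$. One difference of squares replaces the two partitioned inverse formulas and the Schur complement lemma, and one equation for the residual replaces the Woodbury formula. The same argument covers every number of samples and every choice of subnetwork sizes.

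\end{document}
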